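# Converse Duality without Closedness for Multiobjective Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The converse duality theorem of Wanka and Boţ assumes that the bounded scalarized problems have solutions and that the upper image of the primal problem is closed. We study what remains when closedness is dropped. Suppose that the objectives are lower semicontinuous, that Slater's condition holds, and that the scalarized problems are solvable on an open set of positive weights, apart from countably many rays. Then the efficient dual values belonging to these weights form a set of integer Hausdorff dimension $r$, and those attained by properly efficient primal solutions have positive $r$-dimensional measure. For two objectives the attained values contain a nonempty relatively open set. For every larger number of objectives they can be nowhere dense, even if the objectives are linear and all scalarized problems are solvable.

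**Key words:** multiobjective duality – converse duality – linear scalarization – Hausdorff measure – faces of convex sets

**Mathematics Subject Classification (2020):** 49N15, 52A20, 90C25, 90C29

## 1 Introduction

In this paper we ask how many efficient values of the multiobjective dual of Wanka and Boţ [15] must be attained by the primal problem. Besides a constraint qualification, Theorem 5 of [15] uses two hypotheses. Condition $(C)$ requires each positively weighted sum of the objectives that is bounded below to have a minimizer. Under $(C)$, every efficient dual value is shown to lie in the closure of the upper image $f(\mathcal A)+\mathbb R^m_+$. To obtain a primal solution with this value, the upper image is then assumed to be closed. Our question is how much converse duality is already forced by $(C)$.

Among the works on converse duality for duals of this kind we mention the paper [8] and the book [4]. In [4, Section 4.3] condition $(C)$ is no longer needed, but closedness is retained. For linear problems closedness can be verified [5]. The images of several such duals are compared in [6]. Solvability of the weighted sums and closedness are also imposed together in the recent study [3] of weight set decompositions.

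The closest result without closedness is due to Klemenc and Scagliotti [10]: for almost every weight with finite infimum, all minimizing sequences have the same limiting objective vector. Under $(C)$ this yields converse duality for almost every *weight*. It gives no lower bound on the measure of the attained *values*, since a null set of weights can carry all but countably many points of a Pareto curve (cf. Example 1).

Our main result, Theorem 3, concerns the values. For lower semicontinuous objectives and under Slater's condition, solvability on an open set of weights forces the attained values to have the same Hausdorff dimension as all efficient dual values with these weights, and positive measure in that dimension.

Section 2 introduces the problems. In section 3 we describe the efficient dual values as subgradients and obtain converse duality for an open dense set of weights (Theorem 1).

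The main work is done in section 4. Baire's theorem gives solutions of uniformly bounded norm for the extreme weights in a small region. Induction on the dimension then gives many attained values on a slice transversal to a face. Convex combinations of these two families are shown to fill a set of positive measure (Theorem 2).

Section 5 contains the converse duality assertions. For two objectives, a nonempty relatively open set of values is attained (Theorem 4).

Finally, section 6 shows that this is special to two objectives. With three or more, converse duality can fail on an open dense set of values (Theorem 5). Further examples show that the hypotheses of Theorem 3 are needed.

We leave open which sets of weights can occur as the exceptional set in Theorem 1.

## 2 Problem formulation

For $m\ge2$ we consider

$$(P)\qquad \text{v-}\min_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in-K\},$$

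where $f=(f_1,\dots,f_m)^T$. The functions $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, convex and **lower semicontinuous**. The cone $K\subseteq\mathbb R^k$ is closed and convex with nonempty interior. The map $g:\mathbb R^n\to\mathbb R^k$ is convex with respect to $K$, that is, $q^Tg$ is convex for every $q$ in the dual cone $K^*$. Hence $\mathcal A$ is closed and convex. Throughout we assume

$(CQ)$ Some $x'\in\bigcap_{i=1}^m \operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g(x')\in-\operatorname{int}K$.

A point is *properly efficient* if, for some $\lambda\in\operatorname{int}\mathbb R^m_+$, it solves

$$(P_\lambda)\qquad \inf_{x\in\mathcal A}\lambda^Tf(x).$$

The dual introduced in [15] is

$$(D)\qquad \text{v-}\max_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),$$

with $p_j\in\mathbb R^n$, $q_j\in\mathbb R^k$, $t\in\mathbb R^m$ and

$$h_j(p,q,\lambda,t)=-f_j^*(p_j)-(q_j^Tg)^*\Big(-\frac1{m\lambda_j}\sum_{i=1}^m\lambda_ip_i\Big)+t_j,\qquad j=1,\dots,m,$$

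$$\mathcal B=\Big\{(p,q,\lambda,t):\lambda\in\operatorname{int}\mathbb R^m_+,\ \sum_{i=1}^m\lambda_iq_i\in K^*,\ \lambda^Tt=0\Big\}.$$

Efficiency for $(D)$ means maximality with respect to the componentwise order $\leqq$.

**Definition 1.** *For $\lambda\in\operatorname{int}\mathbb R^m_+$, let $\mathcal E_\lambda\subseteq\mathbb R^m$ be the set of finite values of $h$ at efficient solutions of $(D)$ with weight $\lambda$. For $\Omega\subseteq\operatorname{int}\mathbb R^m_+$ put*

$$\mathcal E(\Omega)=\bigcup_{\lambda\in\Omega}\mathcal E_\lambda,\qquad \mathcal R(\Omega)=\{a\in\mathcal E(\Omega):a=f(x)\text{ for a properly efficient }x\}.$$

*The elements of $\mathcal R(\Omega)$ are called attained. For $\Omega=\operatorname{int}\mathbb R^m_+$ we write $\mathcal E$ and $\mathcal R$.*

Full converse duality is the equality $\mathcal R=\mathcal E$. We denote the upper image and its value function by

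$$U=\{a\in\mathbb R^m:f(x)\leqq a\text{ for some }x\in\mathcal A\},\qquad v(\lambda)=\inf_{a\in U}\lambda^Ta\quad(\lambda\in\mathbb R^m).$$

Thus $v(\lambda)=\inf(P_\lambda)$ for positive weights. We use the following local form of $(C)$.

$(C_\Omega)$ The set $\Omega\subseteq\operatorname{int}\mathbb R^m_+$ is nonempty and open, and $(P_\lambda)$ has a solution for every $\lambda\in\Omega$ outside countably many rays from the origin.

**Remark 1.**

(a) Under $(C_\Omega)$ the concave function $v$ is finite on a dense subset of $\Omega$, and hence on $\Omega$.

(b) Let $v$ be finite on a nonempty open set $\Omega\subseteq\operatorname{int}\mathbb R^m_+$. Then $(C)$ implies $(C_\Omega)$. So does closedness of $U$, because $v$ has supergradients on $\Omega$. If the objectives are bounded below on $\mathcal A$, one can take $\Omega=\operatorname{int}\mathbb R^m_+$.

We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure and $\pi_E$ for the orthogonal projection onto a subspace $E$. The measure $\mathcal H^0$ counts points.

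## 3 The dual values and the scalarized problems

We need two facts from [15]. The proof of Theorem 3 there gives

$$\lambda^Th(p,q,\lambda,t)\le v(\lambda)\qquad\text{for all }(p,q,\lambda,t)\in\mathcal B.\tag{1}$$

If $\lambda\in\operatorname{int}\mathbb R^m_+$ and $v(\lambda)$ is finite, Theorem 1 there provides $p$ and $\tilde q\in K^*$ with

$$v(\lambda)=-\sum_i\lambda_if_i^*(p_i)-(\tilde q^Tg)^*\Big(-\sum_i\lambda_ip_i\Big).$$

Taking $q_j=\tilde q/(m\lambda_j)$ and varying $t$, we see that

$$\text{every }a\in\mathbb R^m\text{ with }\lambda^Ta=v(\lambda)\text{ is a feasible value of }(D)\text{ with weight }\lambda.\tag{2}$$

The next proposition is essentially contained in the converse duality proofs of [15] and [4].

**Proposition 1.** *For $\lambda\in\operatorname{int}\mathbb R^m_+$ we have $\mathcal E_\lambda=\{a\in\operatorname{cl}U:\lambda^Ta=v(\lambda)\}$. An element of $\mathcal E_\lambda$ is attained if and only if it belongs to $U$.*

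**Proof.** Let $a\in\operatorname{cl}U$ and $\lambda^Ta=v(\lambda)$. By (2), $a$ is a feasible dual value. A dual value $a'$ with weight $\mu$ that dominates $a$ would satisfy $\mu^Ta'>\mu^Ta\ge v(\mu)$, contrary to (1).

Conversely, let $a\in\mathcal E_\lambda$. If $\mu^Ta<v(\mu)$ for a positive $\mu$, then (2) gives a dual value $a+\varepsilon(1,\dots,1)^T$ with $\varepsilon>0$, which is impossible. Hence $\mu^Ta\ge v(\mu)$ for all positive $\mu$, and $\lambda^Ta=v(\lambda)$ by (1). For $\mu\in\mathbb R^m_+$ we obtain

$$(\mu+\lambda)^Ta\ge v(\mu+\lambda)\ge v(\mu)+v(\lambda),$$

so again $\mu^Ta\ge v(\mu)$. For all other $\mu$ we have $v(\mu)=-\infty$. By separation, $a\in\operatorname{cl}U$.

Finally, if $x\in\mathcal A$ and $f(x)\leqq a$, then $\lambda^Ta=v(\lambda)$ forces $f(x)=a$, and $x$ solves $(P_\lambda)$. □

By lower semicontinuity, the convex sets

$$U_N=\{a\in[-N,N]^m:f(x)\leqq a\text{ for some }x\in\mathcal A,\ |x|\le N\}$$

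are compact. They increase to $U$, and we discard the finitely many empty ones. Assume $(C_\Omega)$ and put

$$\varphi_N(\lambda)=\max_{a\in U_N}(-\lambda^Ta),\qquad \varphi=\sup_N\varphi_N=-v,\qquad A_N=\{\lambda\in\Omega:\varphi_N(\lambda)=\varphi(\lambda)\}.$$

The sets $A_N$ are closed in $\Omega$. Their union consists of those $\lambda\in\Omega$ for which $(P_\lambda)$ has a solution. Proposition 1 and the formula for the subdifferential of a support function [13, Corollary 23.5.3] give

$$\partial\varphi(\lambda)=-\mathcal E_\lambda\quad(\lambda\in\Omega),\qquad \bigcup_N\partial\varphi_N(A_N)=-\mathcal R(\Omega).\tag{3}$$

A standard Baire argument now settles the question for most weights.

**Theorem 1.** *Under $(C_\Omega)$ there is an open dense set $\Omega_0\subseteq\Omega$ with $\mathcal R(\Omega_0)=\mathcal E(\Omega_0)$.*

**Proof.** The sets $A_N$ and countably many rays cover $\Omega$. Rays are nowhere dense since $m\ge2$. Hence $\Omega_0=\bigcup_N\operatorname{int}A_N$ is dense by Baire's theorem. On $\operatorname{int}A_N$ we have $\partial\varphi=\partial\varphi_N$, and (3) applies. □

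## 4 Increasing sequences of convex functions

In this section $d\ge1$, and $\varphi_N:\mathbb R^d\to\mathbb R$ is an arbitrary increasing sequence of convex functions. We assume that $\varphi=\sup_N\varphi_N$ is finite on a nonempty open set $\Omega\subseteq\mathbb R^d$. We also assume that the sets

$$A_N=\{\lambda\in\Omega:\varphi_N(\lambda)=\varphi(\lambda)\}$$

cover all but countably many points of $\Omega$. The sets $\partial\varphi_N(A_N)$ are $\sigma$-compact and increase with $N$. Let $G$ be their union.

For $\lambda\in\Omega$, the point $(\lambda,\varphi(\lambda))$ lies in the relative interior of exactly one face of $\operatorname{epi}\varphi$. This face lies in a nonvertical supporting hyperplane. Its projection $F(\lambda)\subseteq\mathbb R^d$ is therefore a closed convex set on which $\varphi$ is affine. Let $V(\lambda)$ be the linear space parallel to $F(\lambda)$. We call $\lambda$ *extreme* if $V(\lambda)=\{0\}$.

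The following properties come from the elementary theory of faces [13, Section 18].

- **(F1)** Each $a\in\partial\varphi(\lambda)$ is a subgradient of $\varphi$ throughout $F(\lambda)$. If $\lambda\in A_N$, then $\varphi_N=\varphi$ on $F(\lambda)$, and each $a\in\partial\varphi_N(\lambda)$ is a subgradient of both functions throughout $F(\lambda)$.
- **(F2)** If $\mu\in\Omega$ lies on the relative boundary of $F(\lambda)$, then $\dim V(\mu)<\dim V(\lambda)$. An extreme point of $F(\lambda)$ lying in $\Omega$ is extreme in the above sense.
- **(F3)** A vector $w$ belongs to $V(\lambda)$ exactly when $\varphi$ is affine on $[\lambda-\varepsilon w,\lambda+\varepsilon w]$ for some $\varepsilon>0$. In particular, $\lambda$ is extreme for the restriction of $\varphi$ to $\lambda+V(\lambda)^\perp$.

We also use that the restriction of $\varphi_N$ to an affine space $\lambda+E$ has subdifferential $\pi_E\partial\varphi_N$ [13, Theorem 23.9].

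The first proposition produces a local analogue of a tangential body (cf. [14, Section 2.2]).

**Proposition 2.** *Suppose that $\Omega$ contains an extreme point. Then there are an index $N$ and an affine function $\ell$ such that $S=\{\varphi<\ell\}$ is nonempty, $\bar S=\{\varphi\le\ell\}$ is a compact subset of $\Omega$, and*

*(a) for every $\lambda\in S$, the set $F(\lambda)\cap S$ contains an extreme point;*

*(b) every extreme point in $S$ belongs to $A_N$.*

**Proof.** Let $Z$ be the closure in $\Omega$ of the set of extreme points. It is locally compact and is covered by the closed sets $A_N\cap Z$ and countably many points. By Baire's theorem there is a closed ball $B\subseteq\Omega$, centred at an extreme point $z$, such that $B\cap Z$ either lies in some $A_N$ or equals $\{z\}$.

Since $z$ is extreme, $(z,\varphi(z))$ is outside the closed convex set

$$\operatorname{conv}\{(\mu,\varphi(\mu)):\mu\in\operatorname{bd}B\}+\{0\}\times\mathbb R_+.$$

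A strictly separating hyperplane cannot be vertical, because $z\in\operatorname{conv}(\operatorname{bd}B)$. Thus there is an affine $\ell$ with $\ell(z)>\varphi(z)$ and $\ell<\varphi$ on $\operatorname{bd}B$. The closed convex set $\bar S$ contains $z$ and misses $\operatorname{bd}B$, so it lies in $B$.

For $\lambda\in S$, the minimizers of $\varphi-\ell$ on $F(\lambda)$ form a nonempty compact face of $F(\lambda)$ contained in $S$. Any extreme point of this face proves (a).

Assertion (b) needs an argument only if $B\cap Z=\{z\}$. Since $S$ is open, we can choose $N$ and $\lambda\in S\cap A_N$. By (a), $z\in F(\lambda)$, and (F1) gives $z\in A_N$. □

The second proposition estimates a volume from information along a family of flat pieces. No regular dependence of the pieces on their parameter is required. The proof uses Minty's parametrization of a monotone graph together with the area formula, as in [1].

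**Proposition 3.** *Let $\theta,\Psi:\mathbb R^d\to\mathbb R$ be convex, with $\Psi$ smooth and strictly convex. Let $A\subseteq\mathbb R^d$ be compact, let $E$ be a subspace of dimension $d-l$ with $1\le l\le d$, and let $R\subseteq E$ be measurable. Suppose that for every $b\in R$ there are a vector $a^b$ and a relatively open subset $C_b\subseteq A$ of an $l$-dimensional affine space with direction $V_b$ such that*

$$\pi_Ea^b=b,\qquad a^b\in\partial\theta(\mu)\ \text{ for all }\mu\in C_b,\qquad \mathcal H^l\big(\pi_{V_b}\nabla\Psi(C_b)\big)\ge\kappa.$$

*Then $\mathcal H^d\big(\partial(\theta+\Psi)(A)\big)\ge\kappa\,\mathcal H^{d-l}(R)$.*

**Proof.** Let $J$ be the proximal map of $\theta$, so that $J(w)=\mu$ if and only if $w-\mu\in\partial\theta(\mu)$. It is nonexpansive and is the gradient of a convex function [12]. Hence, almost everywhere, $J'(w)$ exists and is symmetric with eigenvalues in $[0,1]$. Put

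$$W=J^{-1}(A),\qquad T(w)=w-J(w)+\nabla\Psi(J(w)),\qquad \beta(w)=\pi_E(w-J(w)).$$

The set $W$ is compact and $T(W)=\partial(\theta+\Psi)(A)$. The map $T$ is locally Lipschitz. It is also injective: $T(w)\in\partial(\theta+\Psi)(J(w))$ determines $J(w)$ by strict convexity, and then determines $w$. With $H=\nabla^2\Psi(J(w))$, the area formula [7, 3.2.3] yields

$$\mathcal H^d(T(W))=\int_W|\det(I-J'+HJ')|\,dw.\tag{4}$$

Let $\operatorname{Jac}\beta$ be the $(d-l)$-dimensional Jacobian of $\beta$. If $l=d$, we set $\operatorname{Jac}\beta=1$, and the coarea formula used below is trivial. Let $W_0$ consist of the points of $W$ where $J'$ exists and is symmetric and $\operatorname{Jac}\beta>0$. The coarea formula [7, 3.2.11, 3.2.12] shows that

$$\mathcal H^l\big(\beta^{-1}(b)\cap(W\setminus W_0)\big)=0\qquad\text{for almost every }b\in E.\tag{5}$$

For $b\in R$ and $\mu\in C_b$ we have $J(a^b+\mu)=\mu$. Thus $a^b+C_b\subseteq W\cap\beta^{-1}(b)$. At a point $w=a^b+\mu\in W_0$, the matrix $J'$ is the identity on $V_b$. Choose an orthonormal eigenbasis of $J'$ whose first $l$ vectors span $V_b$, and denote the eigenvalues by $\sigma_i$. Expanding by columns gives

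$$\det(I-J'+HJ')=\sum_{\alpha\subseteq\{1,\dots,d\}}\det H_{\alpha\alpha}\prod_{i\in\alpha}\sigma_i\prod_{i\notin\alpha}(1-\sigma_i).$$

All terms are nonnegative. Moreover, $\operatorname{Jac}\beta\le\prod_{i>l}(1-\sigma_i)$, since $\beta'=\pi_E(I-J')$. Keeping only $\alpha=\{1,\dots,l\}$, we get

$$\det(I-J'+HJ')\ge\det(H|_{V_b})\operatorname{Jac}\beta,\tag{6}$$

where $H|_{V_b}$ is the restriction of the quadratic form $H$.

Apply the coarea formula on $W_0$ to $|\det(I-J'+HJ')|/\operatorname{Jac}\beta$. By (5) and (6), for almost every $b\in R$ the integral over the fibre $W_0\cap\beta^{-1}(b)$ is at least

$$\int_{C_b}\det\big(\nabla^2\Psi(\mu)|_{V_b}\big)\,d\mathcal H^l(\mu)\ge\mathcal H^l\big(\pi_{V_b}\nabla\Psi(C_b)\big)\ge\kappa.$$

Together with (4), this proves the assertion. □

We can now prove the main result of this section.

**Theorem 2.** *If $\Omega$ contains an extreme point, then $\mathcal H^d(G)>0$. If moreover $d=1$, then $G$ contains a nondegenerate interval.*

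**Proof.** We use induction on $d$. The argument does not call on the induction hypothesis when $d=1$.

Take $N$, $\ell$ and $S$ from Proposition 2. Subtracting $\ell$ from all functions only translates $G$, so we assume $\ell=0$.

Suppose first that $S\subseteq A_N$. Then $G\supseteq\partial\varphi(S)$. For small $\xi$, the minimum of $\varphi(\mu)-\xi^T\mu$ over $\bar S$ is attained in $S$. Hence $G$ contains a ball, and we are done.

From now on the open set $O=S\setminus A_N$ is nonempty. Put

$$l=\min_{\lambda\in O}\dim V(\lambda).$$

By Proposition 2(b), $l\ge1$. Choose $\bar\lambda\in O$ attaining the minimum. If $l=d$, every point of $O$ does so, and we choose $\bar\lambda\in\bigcup_MA_M$. Let $E=V(\bar\lambda)^\perp$. Fix $\delta>0$ and an open ball $B_0\subseteq O$ around $\bar\lambda$ such that

$$\varphi\le-\delta\quad\text{and}\quad\varphi_N\le\varphi-\delta\qquad\text{on }B_0.\tag{7}$$

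*Step 1: a family of $l$-dimensional faces.* We claim that there are $M\ge N$ and a measurable set $R\subseteq E$ with $\mathcal H^{d-l}(R)>0$ such that each $b\in R$ admits $\lambda^b$ and $a^b$ with

$$\lambda^b\in A_M\cap B_0,\qquad a^b\in\partial\varphi_M(\lambda^b),\qquad \pi_Ea^b=b,\qquad \dim V(\lambda^b)=l.\tag{8}$$

If $l=d$, take $R=\{0\}$ and $\lambda^0=\bar\lambda$.

If $l<d$, restrict all functions to $\bar\lambda+E$ and use the open set $B_0\cap(\bar\lambda+E)$. By (F3) and the induction hypothesis,

$$R=\pi_E\,\partial\varphi_M\big(A_M\cap B_0\cap(\bar\lambda+E)\big)$$

has positive measure for large $M$. Remove from $R$ all vectors that are subgradients of $\varphi|_{\bar\lambda+E}$ at two different points. They form a null set, because the conjugate function is differentiable almost everywhere on its domain [13, Theorem 25.5].

For each remaining $b$, choose $\lambda^b$ and $a^b$ as in the definition of $R$. Property (F1) then forces $V(\lambda^b)\cap E=\{0\}$. Thus $\dim V(\lambda^b)\le l$, and equality follows from the minimality of $l$. This proves (8).

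Write

$$F_b=F(\lambda^b),\qquad V_b=V(\lambda^b),\qquad C_b=S\cap\operatorname{ri}F_b.$$

By (F1), $\varphi_M=\varphi$ on $F_b$, and $a^b$ is a subgradient of $\varphi_M$ throughout $F_b$. By (F2) and the minimality of $l$,

$$\varphi_N=\varphi\quad\text{at all relative boundary points of }F_b\text{ lying in }S.\tag{9}$$

*Step 2: approximations of $\varphi_M$ that bend along these faces.* Let $\Delta=\operatorname{diam}\bar S$, and let $L$ bound the norms of the vectors in $\partial\varphi_M(\bar S)$. Choose $s\in(0,1]$ with $sL\Delta\le\delta/4$, and put $\rho=s\delta/(4\Delta)$.

For $0<\varepsilon\le s\delta$, mollification and the addition of a small quadratic term give a smooth strictly convex function $\Psi_\varepsilon$ with

$$\big|\Psi_\varepsilon-\max\{\varphi_M,\varphi_N+\varepsilon\}\big|\le\varepsilon/8$$

on a fixed compact neighbourhood of $\bar S$. We claim that

$$\pi_{V_b}\nabla\Psi_\varepsilon(C_b)\supseteq(1-s)\pi_{V_b}a^b+\{\eta\in V_b:|\eta|\le\rho\}.\tag{10}$$

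Fix such an $\eta$, and minimize

$$\chi(\mu)=\Psi_\varepsilon(\mu)-(1-s)\varphi(\mu)-\eta^T\mu$$

over the compact convex set $F_b\cap\bar S$. On this set $\chi$ differs by at most $\varepsilon/8$ from

$$\chi_0(\mu)=\big(\varphi_N(\mu)-\varphi(\mu)+\varepsilon\big)^++s\varphi(\mu)-\eta^T\mu.$$

Let $\mu\in(F_b\cap\bar S)\setminus C_b$. There are two cases.

If $\varphi(\mu)=0$, then (7) gives

$$\chi_0(\mu)-\chi_0(\lambda^b)\ge s\delta-\rho\Delta\ge\varepsilon/2.$$

Otherwise $\mu\in S$ lies on the relative boundary of $F_b$. Put $\mu'=\mu+(\varepsilon/\delta)(\lambda^b-\mu)$. The function $\varphi_N-\varphi$ is convex on $F_b$, so (7) and (9) give $(\varphi_N-\varphi)(\mu')\le-\varepsilon$. Consequently

$$\chi_0(\mu)-\chi_0(\mu')\ge\varepsilon-(sL+\rho)\Delta\,\varepsilon/\delta\ge\varepsilon/2.$$

In neither case can $\mu$ minimize $\chi$. The minimizer therefore lies in $C_b$, where stationarity reads $\pi_{V_b}\nabla\Psi_\varepsilon=(1-s)\pi_{V_b}a^b+\eta$. This proves (10).

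*Step 3: passage to the limit.* Put $A=A_M\cap\bar S$, and let $\kappa$ be the volume of an $l$-dimensional ball of radius $\rho$. By (10) and Proposition 3, the set $X_\varepsilon=\frac12\partial(\varphi_M+\Psi_\varepsilon)(A)$ satisfies

$$\mathcal H^d(X_\varepsilon)\ge2^{-d}\kappa\,\mathcal H^{d-l}(R)>0.\tag{11}$$

This bound does not depend on $\varepsilon$.

The set $X=\partial\varphi_M(A)$ is a compact subset of $G$. As $\varepsilon\to0$, the functions $\Psi_\varepsilon$ converge to $\varphi_M$ uniformly near $\bar S$. Consider $\varepsilon_j\to0$, $\mu_j\in A$ and $a_j\in\partial\varphi_M(\mu_j)$. Along a subsequence,

$$\mu_j\to\mu\in A,\qquad a_j\to a\in\partial\varphi_M(\mu),\qquad\nabla\Psi_{\varepsilon_j}(\mu_j)\to a'\in\partial\varphi_M(\mu)$$

by [13, Theorem 24.5]. Since $\partial\varphi_M(\mu)$ is convex, $(a+a')/2\in X$. Hence every open set containing $X$ contains $X_\varepsilon$ for small $\varepsilon$. Outer regularity and (11) give $\mathcal H^d(X)>0$.

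Finally, let $d=1$, so that $l=1$ and $\lambda^0=\bar\lambda$. By Proposition 2 there is a point $z\in F(\bar\lambda)\cap A_N$. Take $a'\in\partial\varphi_N(z)$. Both $a'$ and $a^0$ belong to $\partial\varphi_M(z)\subseteq G$. They are different, since otherwise

$$\varphi_N(\bar\lambda)\ge\varphi(z)+a^0(\bar\lambda-z)=\varphi(\bar\lambda),$$

contrary to (7). The interval between them lies in $G$. □

## 5 The converse duality

We return to $(P)$, $(D)$ and the functions of section 3. Since $\varphi=-v$ is positively homogeneous, $\lambda\in V(\lambda)$ for every $\lambda\in\Omega$. Thus

$$r=m-\min_{\lambda\in\Omega}\dim V(\lambda)$$

belongs to $\{0,\dots,m-1\}$.

We need the following theorem of Anderson and Klee [2] (see also [14, Section 2.2]). The boundary points of a convex body in $\mathbb R^m$ whose normal cone has dimension at least $m-r$ can be covered by countably many sets of finite $\mathcal H^r$-measure. By intersecting with balls, the same holds for $\operatorname{cl}U$.

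**Theorem 3.** *Let the objectives be lower semicontinuous, and let $(CQ)$ and $(C_\Omega)$ hold.*

*(a) The set $\mathcal E(\Omega)$ is covered by countably many sets of finite $\mathcal H^r$-measure.*

*(b) There is an $r$-dimensional subspace $E$ with $\mathcal H^r(\pi_E\mathcal R(\Omega))>0$.*

*Consequently $\mathcal R(\Omega)$ and $\mathcal E(\Omega)$ both have Hausdorff dimension $r$, and for every $s\ge0$*

$$\mathcal H^s(\mathcal E(\Omega))>0\quad\Longleftrightarrow\quad\mathcal H^s(\mathcal R(\Omega))>0.$$

**Proof.**

(a) Let $a\in\mathcal E_\lambda$ with $\lambda\in\Omega$. By (3) and (F1), $-a\in\partial\varphi(\mu)$ for all $\mu\in F(\lambda)$. The normal cone of $\operatorname{cl}U$ at $a$ therefore contains $-F(\lambda)$ and has dimension at least $m-r$. The theorem of Anderson and Klee applies.

(b) If $r=0$, then $\varphi$ is affine near each point of $\Omega$. Hence $\mathcal E_\lambda$ is locally constant, and Theorem 1 gives $\mathcal R(\Omega)=\mathcal E(\Omega)\ne\emptyset$.

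Let $r\ge1$. Choose $\bar\lambda\in\Omega$ with $\dim V(\bar\lambda)=m-r$, and put $E=V(\bar\lambda)^\perp$. Since $E\perp\bar\lambda$, the affine space $\bar\lambda+E$ meets each ray from the origin at most once. The restrictions of the $\varphi_N$ to this space thus satisfy the assumptions of section 4 on $\Omega\cap(\bar\lambda+E)$, and $\bar\lambda$ is extreme by (F3). By (3), the corresponding set $G$ lies in $-\pi_E\mathcal R(\Omega)$. Theorem 2 proves (b).

Projections do not increase Hausdorff measures. Hence both measures in the last assertion are positive for $s\le r$, and both vanish for $s>r$. □

For two objectives we obtain a topological conclusion as well.

**Theorem 4.** *Under the assumptions of Theorem 3, let $m=2$. Then $\mathcal R(\Omega)$ contains a nonempty relatively open subset of $\mathcal E(\Omega)$.*

**Proof.** For $r=0$ the two sets coincide. For $r=1$ we have $E=\bar\lambda^\perp$, and Theorem 2 gives a nonempty open interval $I\subseteq\pi_E\mathcal R(\Omega)$. Two efficient values cannot differ by a nonzero multiple of the positive vector $\bar\lambda$. Hence $\pi_E$ is injective on $\mathcal E(\Omega)$, and $\mathcal E(\Omega)\cap\pi_E^{-1}(I)\subseteq\mathcal R(\Omega)$. □

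**Remark 2.** The same proof has a purely geometric consequence. Let $C\subseteq\mathbb R^m$ be a bounded $\sigma$-compact convex set with nonempty interior on which every linear functional attains its maximum. Then

$$\mathcal H^{m-1}(C\cap\operatorname{bd}C)>0.$$

Indeed, write $C$ as an increasing union of compact convex sets, and let $\varphi_N$ be their support functions. An outer normal $\bar\lambda$ at a smooth boundary point of $\operatorname{cl}C$ has $V(\bar\lambda)=\mathbb R\bar\lambda$. Now apply Theorem 2 on $\bar\lambda+\bar\lambda^\perp$.

## 6 Some special problems

The problems in this section are obtained by prescribing the upper image. The underlying fact, that convex $F_\sigma$ sets are projections of closed convex sets, is classical (cf. [9]). We prove the version that we need.

**Proposition 4.** *Let $Y\subseteq\mathbb R^m$ be nonempty, bounded and $\sigma$-compact. There is a problem $(P)$ with $n=m+1$, linear objectives and one Lipschitz convex constraint which satisfies $(CQ)$ and has $U=\operatorname{conv}Y+\mathbb R^m_+$.*

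**Proof.** Write $Y=\bigcup_{N\ge1}Y_N$ with $Y_N$ compact, and put

$$\mathcal A=\operatorname{conv}\bigcup_N\big(Y_N\times\{N\}\big)+\mathbb R^{m+1}_+.$$

To see that $\mathcal A$ is closed, let $x^j\in\mathcal A$ converge to $x$. By Carathéodory's theorem,

$$x^j\geqq\sum_{i=1}^{m+2}\alpha_i^j(y_i^j,N_i^j)$$

for convex combinations with $y_i^j\in Y_{N_i^j}$. Pass to a subsequence with $\alpha_i^j\to\alpha_i$ and $y_i^j\to y_i$. If $\alpha_i>0$, then $N_i^j$ is bounded and may be assumed equal to a constant $N_i$, so that $y_i\in Y_{N_i}$. Since $Y$ is bounded, $x\geqq\sum_{\alpha_i>0}\alpha_i(y_i,N_i)$. Thus $x\in\mathcal A$.

The function $g(x)=\min\{\tau:x+\tau(1,\dots,1)^T\in\mathcal A\}$ is finite, convex and Lipschitz. It takes negative values, and $\mathcal A=\{g\le0\}$. Take $K=\mathbb R_+$ and $f_i(x)=x_i$ for $i\le m$. □

### 6.1 Three or more objectives

The following construction bends a convex function along hyperplanes that do not meet inside a given body. This idea is familiar from the use of measured laminations in [11].

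**Theorem 5.** *For every $m\ge3$ there is a problem $(P)$ with linear objectives and one Lipschitz convex constraint such that*

*(a) $(CQ)$ holds and $(P_\lambda)$ has a solution for every $\lambda\in\operatorname{int}\mathbb R^m_+$;*

*(b) $\mathcal E$ is homeomorphic to a closed ball of dimension $m-1$;*

*(c) $\mathcal R$ is nowhere dense in $\mathcal E$.*

**Proof.** Put $d=m-1\ge2$.

*Step 1: a strictly convex body with many vertices.* Let $c$ be the Cantor function, extended by $1$ on $[1,\infty)$. Put

$$\vartheta(s)=\int_0^{|s|}c,\qquad B=\Big\{x\in\mathbb R^d:\sum_i\vartheta(x_i)\le1\Big\}.$$

The function $\vartheta$ is convex and $C^1$, and $\vartheta'$ vanishes only at $0$. Hence $B$ is a smooth convex body with $0\in\operatorname{int}B$.

No coordinate is constant on a nonempty open part of $\operatorname{bd}B$. Otherwise the normal there would be a coordinate direction, and all other coordinates would vanish. It follows that the boundary points with some $|x_i|$ in the Cantor set are nowhere dense in $\operatorname{bd}B$. Near all other points the boundary is flat. Thus the facets of $B$ have dense union in $\operatorname{bd}B$.

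The polar body $\Pi$ of $B$ is therefore strictly convex, and it has distinct boundary points $u_1,u_2,\dots$ such that

$$\bigcup_j\operatorname{int}\mathcal N(u_j)\ \text{ is dense in }\mathbb R^d.\tag{12}$$

Here $\mathcal N(u)$ denotes the normal cone of $\Pi$ at $u$.

*Step 2: bending near the vertices.* Choose unit vectors $e_j\in\mathcal N(u_j)$. The affine function $\tau_j(u)=e_j^T(u_j-u)$ is positive on $\Pi\setminus\{u_j\}$. We choose compact sets $\Gamma_j\subseteq[0,1]$ containing $0$ such that

- $\Gamma_j\cap(0,\varepsilon)$ has positive length for every $\varepsilon>0$;
- the sets $H_j=\{u\in\Pi:\tau_j(u)\in\Gamma_j\}$ are pairwise disjoint, and $u_i\notin H_j$ for $i\ne j$.

This is done inductively. Since $u_j\notin H_1\cup\dots\cup H_{j-1}$, there is $\varepsilon_j\in(0,1]$ with $\tau_j>\varepsilon_j$ on this compact set. For each integer $N\ge1$, take a compact subset of $(0,\varepsilon_j/N]$ of positive length which avoids the countably many numbers $\tau_j(u_i)$. Let $\Gamma_j$ be the union of these sets and $\{0\}$.

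Define

$$\psi(u)=\sum_j2^{-j}\int_{\Gamma_j}(\gamma-\tau_j(u))^+\,d\gamma,\qquad \omega(x)=\max_{u\in\Pi}\big(u^Tx-\psi(u)\big).$$

The function $\psi$ is convex and $C^1$, with $|\nabla\psi|\le1$. The set of maximizers in the definition of $\omega(x)$ is

$$\partial\omega(x)=\{u\in\Pi:x\in\nabla\psi(u)+\mathcal N(u)\},$$

and $\psi$ is affine on this set. Put

$$T_j=\nabla\psi(u_j)+\mathcal N(u_j)=\{x:u_j\in\partial\omega(x)\}.$$

The $j$th summand of $\psi$ is not affine on any nondegenerate segment of $\Pi$ starting at $u_j$. As all summands are convex, neither is $\psi$. Hence $\partial\omega(x)=\{u_j\}$ for $x\in T_j$, and in particular

$$T_j\cap\nabla\psi(\operatorname{int}\Pi)=\emptyset.\tag{13}$$

We claim that $\bigcup_j\operatorname{int}T_j$ is dense in $\mathbb R^d$. Fix $x$, and first replace $\psi$ by a partial sum. Near a point $u\in\operatorname{int}\Pi$, at most one summand is not affine, and this summand depends only on one $\tau_j$. Since $d\ge2$, the partial sum is affine on a segment centred at $u$. So $u$ cannot be an extreme point of the set of maximizers, and there is a maximizer on $\operatorname{bd}\Pi$. By uniform convergence the same holds for $\psi$.

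Thus $x=\nabla\psi(u)+\nu$ with $u\in\operatorname{bd}\Pi$ and $\nu\in\mathcal N(u)$. After an arbitrarily small change of $x$ we may assume $\nu\ne0$. By (12), choose $\nu_i\in\operatorname{int}\mathcal N(u_{j_i})$ converging to $\nu$. Strict convexity gives $u_{j_i}\to u$. The points $\nabla\psi(u_{j_i})+\nu_i\in\operatorname{int}T_{j_i}$ converge to $x$, which proves the claim.

*Step 3: the multiobjective problem.* Choose $\omega_0>\max_{|x|\le1}\omega(x)$ and put

$$Q=\{\omega\le\omega_0\},\qquad X=\operatorname{bd}Q\cup\nabla\psi(\operatorname{int}\Pi).$$

Since $0\in\operatorname{int}\Pi$, the set $Q$ is a convex body. Its boundary is $\{\omega=\omega_0\}$, and its interior contains $\nabla\psi(\Pi)$. The set $X$ is $\sigma$-compact.

For every $u\in\mathbb R^d$, the minimum of $\omega(x)-u^Tx$ over $Q$ is attained on $X$:

- If $u\in\operatorname{int}\Pi$, it is attained at $\nabla\psi(u)$.
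- If $u\in\operatorname{bd}\Pi$, it is attained where $\nabla\psi(u)+\mathcal N(u)$ meets $\operatorname{bd}Q$.
- If $u\notin\Pi$, it cannot be attained in $\operatorname{int}Q$.

Let $w_1,\dots,w_m$ be the vertices of a simplex containing $\Pi$ in its interior, and set

$$\Phi(x)=\big(\omega(x)-w_1^Tx,\dots,\omega(x)-w_m^Tx\big)^T.$$

The map $\Phi$ is continuous and injective, and its components are convex. For $\sum_i\lambda_i=1$ we have

$$\lambda^T\Phi(x)=\omega(x)-u(\lambda)^Tx,\qquad u(\lambda)=\sum_i\lambda_iw_i.$$

Every point of $\Pi$ equals $u(\lambda)$ for a positive $\lambda$.

Apply Proposition 4 to $Y=\Phi(X)$. The minimizing property of $X$ gives (a) and $\operatorname{cl}U=\Phi(Q)+\mathbb R^m_+$. Since $\omega$ has a subgradient in $\Pi$ at every point, Proposition 1 gives $\mathcal E=\Phi(Q)$. This proves (b).

Let $x\in T_j\cap\operatorname{int}Q$, and suppose that $\Phi(x)\in U$. Then $\Phi(x)\geqq\sum_i\alpha_i\Phi(x^i)$ for a convex combination with $\alpha_i>0$ and $x^i\in X$. Multiply by the positive weight with $u(\lambda)=u_j$. The minimizers of $\omega(x)-u_j^Tx$ form $T_j$, so all $x^i$ lie in $T_j$, and

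$$\Phi(x)=\sum_i\alpha_i\Phi(x^i).$$

By (13), all $x^i$ lie on $\operatorname{bd}Q$. Multiplication by the weight with $u(\lambda)=0$ now gives $\omega(x)=\omega_0$, a contradiction.

Thus $\mathcal R$ misses the image of $\bigcup_j\operatorname{int}T_j\cap\operatorname{int}Q$, which is open and dense in $\mathcal E$. □

### 6.2 Two objectives

For a nondecreasing function $c:[0,1]\to[0,1]$ and a set $X\subseteq[0,1]$, put

$$\Phi(x)=\Big(x,\int_0^xc-2x\Big)^T,\qquad U=\operatorname{conv}\Phi(X)+\mathbb R^2_+.$$

For a positive weight let $u=2-\lambda_1/\lambda_2$. Then $\lambda^T\Phi(x)=\lambda_2\int_0^x(c-u)$. Denote by $I_u$ the interval of minimizers of this function on $[0,1]$.

In Examples 1–3, $X$ meets $I_u$ for a dense set of $u$, and always in at most one point. Consequently $\operatorname{cl}U=\Phi([0,1])+\mathbb R^2_+$. Proposition 1, whose proof does not use lower semicontinuity, gives

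$$\mathcal E=\Phi([0,1]),\qquad\mathcal R=\Phi(X).$$

Moreover, $(P_\lambda)$ is solvable exactly when $X\cap I_u\ne\emptyset$.

**Example 1.** Let $c$ be a generalized inverse of the Cantor function, and let $X$ consist of the dyadic rationals in $[0,1]$. Realize $U$ by Proposition 4. Then $(P_\lambda)$ is solvable whenever $u$ is outside the Cantor set, but $\mathcal R$ is countable. Hence the countably many rays in $(C_\Omega)$ cannot be replaced by a closed null set of weights.

**Example 2.** Let $c$ be the Cantor function, and let $X$ consist of the least points of its level sets. On $\mathbb R^2$ put $f_i(x)=x_i$ for $x\in\operatorname{conv}\Phi(X)$ and $f_i(x)=+\infty$ otherwise. Take $K=\mathbb R_+$ and $g\equiv-1$. Then $(CQ)$ holds and all $(P_\lambda)$ are solvable. Since $X$ lies in the Cantor set, $\mathcal H^1(\mathcal R)=0$. Hence lower semicontinuity, which is not assumed in [15], cannot be omitted from Theorem 3.

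**Example 3.** For $0<\varepsilon<1/2$, let $c$ interpolate linearly the values

$$c(0)=0,\qquad c(\varepsilon)=c(1-\varepsilon)=1/2,\qquad c(1)=1.$$

Take $X=[0,\varepsilon]\cup(1-\varepsilon,1]$ and realize $U$ by Proposition 4. All $(P_\lambda)$ are solvable, while

$$\mathcal H^1(\mathcal R)\le2\sqrt5\,\varepsilon,\qquad\mathcal H^1(\mathcal E)\ge1.$$

Hence Theorem 3 cannot guarantee any fixed fraction of the efficient dual values.

**Example 4.** Let $f(x)=(x_1,x_3-x_1)^T$ and $g(x)=-x$, with

$$K=\mathcal A=\{x\in\mathbb R^3:x_1^2\le x_2x_3,\ x_2\ge0,\ x_3\ge0\}.$$

Then $(CQ)$ holds and $U=\{a:a_1+a_2>0\}\cup\{0\}$. The problem $(P_\lambda)$ is bounded only for $\lambda_1=\lambda_2$, and in that case it is solvable. Thus $(C)$ holds, but $\mathcal E$ is a line and $\mathcal R=\{0\}$. Hence the requirement of an open set of weights in Theorem 3 is needed as well.
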